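\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\begin{document}

\title{Global Convergence or Every Equilibrium-Free Flow:\\
A Converse to the Small-Gain Theorem\\ for Scalar Monotone Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a smooth monotone system with scalar input and output, exponentially stable steady states, and a characteristic of negative slope. The loop is closed through an additional monotone stage that leaves the characteristic unchanged. There are only two possibilities, and the spiderweb diagram decides between them. Either all bounded solutions converge, for every such stage, or every smooth equilibrium-free flow on a closed manifold occurs, exactly up to a constant time scale, on an attracting invariant manifold for some stage. Under an area condition, which does not require the gain at the equilibrium to exceed one, a linear chain suffices to approximate the product of any smooth flow on a closed manifold with a rotation. A stable two-cycle alone does not suffice for linear chains. In Goldbeter's circadian model, both constructions become possible at the transcription rate $v_s\approx0.497$.
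\end{abstract}

\section{Introduction}

In Goldbeter's model of the \emph{Drosophila} clock~\cite{G}, the protein PER is synthesized, phosphorylated twice, and moved to the nucleus, where it represses its own gene. Angeli and Sontag~\cite{AS04} observed that cutting this loop leaves a monotone system with a decreasing characteristic $k$. By their small-gain theorem~\cite{AS03}, if the ``spiderweb'' iteration $u^+=k(u)$ converges, then so does the closed loop. The test uses only steady-state data, so it is unaffected by delays, or by any unmodeled monotone step that does not alter $k$.

What do the same data imply when the spiderweb diverges? Earlier answers concern periodic orbits. If $|k'|>1$ at the fixed point, suitable delays produce them in scalar equations~\cite{MN}, cyclic systems~\cite{E}, and tridiagonal systems~\cite{AS08}. In these classes, monotone feedback leads to a Poincar\'e--Bendixson theorem~\cite{MS}. Both \cite{E} and \cite{AS08} ask what follows, for general monotone systems, from a two-cycle of $k$ alone.

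In this note we answer the question for scalar loops with exponentially stable steady states, allowing an arbitrary unmodeled monotone step. If the spiderweb moves outward anywhere, such a step can produce any smooth equilibrium-free flow on a closed manifold as an attractor. Otherwise bounded solutions converge (Theorem~\ref{t1}). We then ask whether the step can be a linear distributed delay. Under an area condition it can, at the price of an approximation and one extra rotating phase (Theorem~\ref{t2}). Some condition beyond a two-cycle is needed for this (Theorem~\ref{t3}). The steps that we construct are slow, and we do not claim that they occur in the fly.

Theorem~\ref{t1} is in the spirit of Smale's construction~\cite{S}. Here, however, the open loop has a globally stable equilibrium for each constant input, and the prescribed flow attracts. Realization theorems for delay equations usually choose the nonlinearity~\cite{FM} or modulate the gains in time~\cite{SY}, whereas Theorem~\ref{t2} chooses only a constant probability distribution of delays. Chaos in multi-loop negative feedback was observed numerically in~\cite{GM}. Our proofs borrow ideas from transition layers~\cite{MN}, the area rule for nonlocal fronts~\cite{EM}, the slow motion of distant fronts~\cite{CP}, and approximation by recurrent networks~\cite{FN}. For monotone systems and characteristics we follow the definitions in~\cite{AS03}.

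\section{The Model}

We study two systems in feedback. The first is given, and the second represents the unmodeled step.

\subsubsection*{Circadian System}

This system has input $u\ge0$, output $y=P_N$, and equations
\begin{align*}
\dot M&=v_s/(1+u^4)-v_mM/(k_m+M)\\
\dot P_0&=k_sM-R_1(P_0)+R_2(P_1)\\
\dot P_1&=R_1(P_0)-R_2(P_1)-R_3(P_1)+R_4(P_2)\\
\dot P_2&=R_3(P_1)-R_4(P_2)-k_1P_2+k_2P_N-v_dP_2/(k_d+P_2)\\
\dot P_N&=k_1P_2-k_2P_N,
\end{align*}
where $R_i(P)=V_iP/(2+P)$. Goldbeter's model is the case $u=y$, $v_s=0.76$. We let $v_s>0$ vary and keep his other values:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|c|}\hline
$V_1$&$V_2$&$V_3$&$V_4$&$k_1$&$k_2$&$k_s$&$v_m$&$k_m$&$v_d$&$k_d$\\\hline
3.2&1.58&5&2.5&1.9&1.3&0.38&0.65&0.5&0.95&0.2\\\hline
\end{tabular}
\end{center}

\subsubsection*{Links}

A \emph{link} is a $C^1$ system
\[
\dot z=g(z,y),\qquad u=c\cdot z,\qquad z\in\R^n,
\]
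with the following properties:
\begin{itemize}
\item $\partial g_i/\partial z_j\ge0$ for $j\ne i$, and $\partial g_i/\partial y\ge0$;
\item $c_i\ge0$ and $\sum c_i=1$;
\item for each constant $y$, the point $(y,\dots,y)$ is a globally asymptotically stable equilibrium.
\end{itemize}
Thus a link is monotone and its characteristic is the identity. The simplest links are the \emph{linear chains}
\begin{equation}\label{chain}
\dot z_m=\mu(z_{m-1}-z_m)\quad(1\le m\le n),\qquad z_0=y,\qquad u=c\cdot z,
\end{equation}
with $\mu>0$. They are distributed delays whose densities are mixtures of Erlang densities.

\subsubsection*{Attracting Manifolds}

``Smooth'' means $C^\infty$. A closed manifold is compact and without boundary, but need not be connected. A closed invariant $C^r$ submanifold $\N$ of a flow is \emph{$r$-attracting} if there are constants $C$, $\alpha\ge0$ and $\beta>r\alpha$ such that the linearized flow is bounded by $Ce^{\alpha|t|}$ on $T\N$ for all $t$, and by $Ce^{-\beta t}$ on the normal (quotient) bundle for $t\ge0$. We call $\alpha$ a tangential rate. Such a manifold attracts a neighborhood of itself.

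Let $\varphi$ be a smooth flow on a closed manifold $\M$.

We say that links \emph{realize} $\varphi$ if, for each finite $r\ge1$, some $C^r$ link gives the closed loop an $r$-attracting manifold on which the flow is $C^r$-conjugate to $\varphi_{\eps t}$, for a constant $\eps>0$.

We say that linear chains \emph{approximate} $\varphi$ if, for each $\eta>0$, some chain gives the closed loop a $1$-attracting manifold, parametrized by $\M\times S^1$, on which the flow $\Psi$ satisfies
\begin{equation}\label{approx}
\operatorname{dist}_{C^1}\bigl(\Psi_{Tt},\ \varphi_t\times\mathrm{Rot}_{\omega t}\bigr)<\eta\qquad(0\le t\le1)
\end{equation}
for some $T>0$ and $\omega\ge2\pi$.

\begin{proposition}\label{gold}
Let $v^*\approx0.497$ be the root in $(0,13/24)$ of
\[
\frac{19}{845}\,v=\Bigl(\frac13-\frac{8v}{13}\Bigr)^{5/4}.
\]
If $v_s\le v^*$, then for every link all nonnegative solutions of the closed circadian loop converge to the equilibrium. If $v_s>v^*$, then links realize every smooth equilibrium-free flow on a closed manifold, and linear chains approximate every smooth flow on a closed manifold.
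\end{proposition}

The values $0.4$ and $0.5$ examined in~\cite{AS04} lie on opposite sides of $v^*$. Taking $\M$ finite in~\eqref{approx} gives any number of coexisting stable limit cycles. Taking an Anosov flow, sped up so that $\varphi_1$ expands a strictly invariant cone field, gives an attractor on which every orbit has a positive Lyapunov exponent, because $\Psi_T$ inherits the cone field.

We will deduce the proposition from two general theorems. Their proofs use the following standard results.
\begin{itemize}
\item[(P)] \emph{Persistence} \cite[Theorem 4.1]{HPS}. If $\N$ is $r$-attracting for a $C^r$ vector field or diffeomorphism, then every $C^r$-close one has an $r$-attracting manifold that is $C^r$-close to $\N$ and has nearly the same rates. It is the largest invariant set in a fixed neighborhood of $\N$. For flows in a Banach space, persistence holds with $r=1$ if $\N$ is $C^2$~\cite{BLZ}.
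\item[(F)] \emph{Fast variables} \cite{F}. Consider a smooth system $\dot z=G(z,x)$, $\eps\dot x=f(x,z)$, with $f(X(z),z)=0$ and $D_xf(X(z),z)$ Hurwitz. Over a compact region, for small $\eps$, there is a locally invariant graph $x=X_\eps(z)$, attracting at a rate of order $1/\eps$, and $X_\eps\to X$ in $C^r$ for any given finite $r$. By (P), an $r$-attracting manifold of $\dot z=G(z,X(z))$ therefore yields one of the full system.
\end{itemize}
In both cases the induced flows converge in $C^r$, uniformly on bounded time intervals.

\section{Characteristics and Monotone Links}

Replace the circadian system by any smooth system
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=h(x)
\end{equation}
with scalar input and output, subject to the following assumption.
\begin{itemize}
\item[(H)] For $u$ in an open interval $I$ there is a smooth branch of equilibria $X(u)$ with Hurwitz Jacobians. The function $k=h\circ X$ has $k'<0$ and a fixed point $\bar u\in I$.
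\end{itemize}

\begin{theorem}\label{t1}
Assume (H).
\begin{enumerate}
\item[(a)] Suppose that \eqref{plant} is monotone, with the reversed order on inputs, and has a characteristic $k$ on an input interval that contains all its outputs. If $k(k(u))\le u$ for all $u\ge\bar u$, then for every link all bounded (precompact) solutions of the closed loop converge to the equilibrium.
\item[(b)] If $k(k(b))>b$ for some $b>\bar u$ with $b,k(b)\in I$, then links realize every smooth equilibrium-free flow on a closed manifold. If the manifold embeds in $\R^D$, a link of dimension $D+3$ suffices.
\end{enumerate}
\end{theorem}

For a monotone system as in (a), with $I$ the interior of the input interval, exactly one case applies. Such a loop has only one equilibrium, so some restriction on equilibria in (b) is unavoidable. Part (a) is the small-gain theorem together with its borderline case.

\begin{proof}[Proof of (a)]
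Suppose that a monotone system with a characteristic has a precompact solution on $(-\infty,0]$ whose input stays between two constants. Comparison with solutions started in the remote past shows that the state stays between the two corresponding equilibria.

Let $a$ and $b$ be the minimum and maximum of $u$ on an omega-limit set. On that set, $y$ and all the $z_i$ lie in $[k(b),k(a)]$. Hence $k(b)\le a\le b\le k(a)\le k(k(b))$. It follows that $b\ge\bar u$, and then that $b=k(a)$.

Choose a solution in the limit set with $u(0)=b$, so that $z_i(0)=b$ whenever $c_i>0$. Monotonicity gives $\dot z_i\le C(b-z_i)$, so these coordinates equal $b$ for all $t\le0$. Thus $u\equiv b$ for $t\le0$. By the first paragraph, $y\equiv k(b)$ and $u\equiv k(b)$ there. So $b=\bar u$, and $a\ge k(b)=b$. The limit set is therefore the equilibrium.
\end{proof}

For (b), the idea is that monotonicity constrains only the largest and smallest coordinates of a link. We give these roles to two variables which drift inward, and which the input pushes back out from time to time.

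\begin{lemma}\label{clocks}
Let $F$ be a smooth vector field without zeros on a closed manifold $\M$. There are disjoint compact sets $S_\pm$ and smooth functions $\alpha_\pm$ with $F\alpha_\pm<0$ outside $S_\pm$.
\end{lemma}

\begin{proof}
In a flow box, the equations $F\psi=\dots=F^{\dim\M+1}\psi=0$ are $\dim\M+1$ independent conditions on the jet of a function $\psi$. By jet transversality, some smooth $\psi$ satisfies them at no point. This $\psi$ is constant on no orbit.

Every forward orbit meets both open sets $O_\pm=\{\pm F\psi>0\}$. Otherwise $\psi$ would be monotone along the orbit, and hence constant on its omega-limit set. By compactness, there are $T$ and smooth functions $\psi_\pm\ge0$, with supports $S_\pm\subset O_\pm$, such that $\int_0^T\psi_\pm\circ\varphi_t\,dt>0$ everywhere. Here $\varphi$ is the flow of $F$. Put $\alpha_\pm=-\int_0^T(T-t)\,\psi_\pm\circ\varphi_t\,dt$. Then $F\alpha_\pm=T\psi_\pm-\int_0^T\psi_\pm\circ\varphi_t\,dt$.
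\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(b)]
Taking $a$ slightly larger than $k(b)$, we have
\[
k(b)<a<b<k(a).
\]
Outside a neighborhood of $[a,b]$, redefine $k$ so that it is smooth on $\R$ with $k'<0$.

\emph{The embedding.} Embed $\M$ in $\R^n$, $n=D+3$, using the following smooth coordinates:
\begin{itemize}
\item $z_1$ has values in $[a,b]$, and equals $a$ on $S_+$ and $b$ on $S_-$;
\item $z_2$ is an increasing affine function of $\alpha_+$, with values in $(b,k(a))$;
\item $z_3$ is a decreasing affine function of $\alpha_-$, with values in $(k(b),a)$;
\item $(z_4,\dots,z_n)$ is an embedding into $(a,b)^D$.
\end{itemize}
Let $\pi$ be the nearest-point projection onto $\M$, and extend the given vector field by
\begin{equation}\label{extend}
G(z)=F(\pi z)-\Lambda(z-\pi z).
\end{equation}
For large $\Lambda$, the manifold $\M$ is $r$-attracting for $G$.

Choose positive weights $c$ close to $(1,0,\dots,0)$, and put $Y(z)=k(c\cdot z)$. All partial derivatives of $Y$ are negative. Moreover, $Y>z_2$ on $S_+$ and $Y<z_3$ on $S_-$.

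\emph{The link.} Let $\vartheta$ be smooth, nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Writing $z_0=y$, put
\[
L_i=\sum_{j=0}^n(z_j-z_i),\qquad Q_i^\pm=\sum_{j=0}^n\vartheta\bigl(\pm(z_j-z_i)\bigr).
\]
Consider the compact set where $z\in\M$ and $y=Y(z)$. There $Q_i^+$ can vanish only if $i=2$ and $z\notin S_+$, in which case $G_i<0$. Likewise, $Q_i^-$ can vanish only if $i=3$ and $z\notin S_-$, in which case $G_i>0$. So for small $\kappa>0$ and large $B$ we have, near this set,
\begin{equation}\label{between}
-BQ_i^-<G_i-\kappa L_i<BQ_i^+ .
\end{equation}
With $\Sigma(s)=1/(1+e^{-s})$, define
\[
g_i=\kappa L_i+B\bigl(\lambda_iQ_i^+-(1-\lambda_i)Q_i^-\bigr),\qquad
\lambda_i=\Sigma\bigl(q_i(z)+A(y-Y(z))\bigr).
\]
By \eqref{between}, there is a unique smooth $q_i$ near $\M$, independent of $A$, for which
\begin{equation}\label{match}
g(z,Y(z))=G(z).
\end{equation}
Cut off $q_i$ outside a smaller neighborhood of $\M$. Then take $A>0$ so large that each $\lambda_i$ is nondecreasing in all variables.

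Each of $L_i$, $\lambda_iQ_i^+$ and $-(1-\lambda_i)Q_i^-$ is now nondecreasing in $y$ and in $z_j$, $j\ne i$. If $z_i=\max_jz_j\ge y$, then $Q_i^+=0$ and $g_i\le-\kappa(z_i-y)$. The symmetric inequality holds at a minimum. So $\max_i|z_i-y|$ decays exponentially when $y$ is constant, and $g$ defines a link.

\emph{The loop.} Apply (F) to the cascade $\dot z=G(z)$, $\eps\dot x=f(x,c\cdot z)$. This gives a locally invariant graph $x=X_\eps(z)$ over a neighborhood of $\M$, with $h\circ X_\eps\to Y$ in $C^r$. Using a fixed cutoff, choose $Y_\eps\to Y$ that equals $h\circ X_\eps$ near $\M$ and equals $Y$ outside a compact set. Repeat the construction of $g$ with $Y_\eps$ in place of $Y$. For small $\eps$, one choice of $\kappa,A,B$ works, and the resulting $C^r$ functions $g^\eps$ are locally bounded in $C^1$, uniformly in $\eps$.

Close the loop with the link $\dot z=\eps g^\eps(z,y)$, and use the slow time $\eps t$. By \eqref{match}, the graph of $X_\eps$ is still locally invariant near $\M$, and the dynamics on it is exactly $\dot z=G(z)$. The deviation $e=x-X_\eps(z)$ has the linearization
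\[
\eps\dot e=\bigl[D_xf(X(c\cdot z),c\cdot z)+o(1)\bigr]e .
\]
These are slowly varying matrices in a compact set of Hurwitz matrices, so $e$ decays at a rate of order $1/\eps$. The graph over $\M$ is the required manifold.
\end{proof}

\section{Linear Chains and Areas}

Let $\chi$ be the inverse of the increasing function $u\mapsto u-k(u)$. Then $\chi(0)=\bar u$, $0<\chi'<1$, and the graph of $k$ consists of the points $(\chi(t),\chi(t)-t)$. Where it is defined, put
\[
d(t)=\chi(t)-\chi(-t).
\]
Our area condition is the following.
\begin{itemize}
\item[(A)] For some $t_1>0$, we have $d(t_1)\le t_1$ and $\int_0^{t_1}d(t)\,dt<\frac12t_1d(t_1)$.
\end{itemize}

\begin{theorem}\label{t2}
If (H) and (A) hold, then linear chains approximate, in the sense of~\eqref{approx}, every smooth flow on a closed manifold.
\end{theorem}

We note two ways to check (A).

First, the fixed points of $k\circ k$ are the points $\chi(t)$ with $d(t)=t$. In the area-preserving coordinates $(u-y,u)$, the graphs of $k$ and $k^{-1}$ become those of $\chi(t)$ and $\chi(-t)+t$. For two such fixed points $b'=\chi(t')$ and $b=\chi(t)$, it follows that
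\begin{equation}\label{area}
\int_{b'}^b\bigl(k^{-1}(u)-k(u)\bigr)\,du=\int_{t'}^t(s-d(s))\,ds .
\end{equation}
So (A) holds if the two curves of the spiderweb diagram enclose a positive signed area between $\bar u$ and some two-cycle. This includes every spiderweb that spirals out from $\bar u$ to a two-cycle.

Second, (A) holds for small $t_1$ if $k'(\bar u)<-1$ and the Schwarzian derivative of $k$ is negative at $\bar u$. Indeed, with $m=-k'(\bar u)$, we have $d'(0)=2/(1+m)<1$ and $k'''>-3(k'')^2/(2m)$ at $\bar u$. Hence the odd function $d$ satisfies
\[
d'''(0)=2\,\frac{3(k'')^2+(1+m)k'''}{(1+m)^5}>0 .
\]

Before proving Theorem~\ref{t2}, we show that a two-cycle cannot replace (A).

\begin{theorem}\label{t3}
Let $k:\R\to\R$ be smooth, bounded and decreasing. Suppose that, for some $\Delta>0$,
\[
\sup_u\bigl(k(u)-k(u+\Delta)\bigr)<\Delta,
\]
and that no interval $[a,b]$ with $0<b-a\le\Delta$ is contained in its image under $k$. If the system $\dot x=k(u)-x$, $y=x$, is closed by any linear chain or any constant delay, then all solutions converge to the equilibrium.
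\end{theorem}

\begin{proof}
Solutions are bounded. Along an orbit in an omega-limit set we have $u=\kappa*k(u)$ on $\R$, for a probability density $\kappa$. The function $m(s)=\sup_t|u(t+s)-u(t)|$ is continuous, and $m(0)=0$. It never equals $\Delta$, because the convolution equation would then give $m(s)<\Delta$. So $a=\inf u$ and $b=\sup u$ satisfy $b-a\le\Delta$. The same equation gives $[a,b]\subset[k(b),k(a)]$. Therefore $a=b$.
\end{proof}

For example, fix $0<u_0<1$ and take, with $\Lambda$ large,
\[
k(u)=-\tfrac12\tanh\Lambda(u-u_0)-\tfrac12\tanh\Lambda(u+u_0).
\]
There is a stable two-cycle near $\pm1$, the gain $|k'(0)|$ is nearly zero, and Theorem~\ref{t1}(b) applies. The area up to the two-cycle tends to $1-2u_0$ as $\Lambda\to\infty$, so Theorem~\ref{t2} applies if $u_0<1/2$.

If $u_0>1/2$, Theorem~\ref{t3} applies with $1<\Delta<2u_0$. Indeed, the supremum tends to $1$. An interval of length at most $\Delta$ that is covered by its image contains $0$, so it has an endpoint in $[-\Delta/2,\Delta/2]$, where $|k'|\le1/2$. This forces both endpoints to vanish. The area condition thus gives the right threshold for this family. (For related examples with a single delay, see~\cite{IS}.) We do not determine the threshold for linear chains for every $k$.

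\section{Fronts}

To prove Theorem~\ref{t2}, we let a square wave with many switching fronts circulate in the loop. Weak additional delays make the fronts move one another, and the prescribed flow appears in their relative positions. This section studies a single front.

We first adjust $k$. For $\gamma>0$, define the decreasing function $k_\gamma$ by
\[
k_\gamma(\chi(t)+\gamma t)=\chi(t)-t .
\]
Equivalently,
\begin{equation}\label{shear}
y=k_\gamma(w)\iff y=k\Bigl(\frac{w+\gamma y}{1+\gamma}\Bigr).
\end{equation}

\begin{lemma}\label{gamma}
Under (A), some $k_\gamma$ has a two-cycle $a<b$ such that $k_\gamma'(a)k_\gamma'(b)<1$, and such that $\int_{b'}^b(k_\gamma^{-1}-k_\gamma)>0$ for every fixed point $b'\in[\bar u,b)$ of $k_\gamma\circ k_\gamma$.
\end{lemma}

\begin{proof}
By Sard's theorem, choose a regular value $1-\gamma$ of $d(t)/t$ slightly below $d(t_1)/t_1$. Put $V(t)=\int_0^t(d(s)-(1-\gamma)s)\,ds$. Then $V(t_1)<0<V'(t_1)$. So the first minimizer $t_0$ of $V$ on $[0,t_1]$ is interior, and $V''(t_0)>0$ by regularity.

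The two-cycles of $k_\gamma$ are the pairs $\chi(\pm t)\pm\gamma t$ with $V'(t)=0$. Take the one given by $t_0$. Formula \eqref{area}, applied to $k_\gamma$, shows that the areas in question equal $(1+\gamma)(V(t')-V(t_0))>0$. The multiplier is
\[
\frac{(1-\chi'(t_0))(1-\chi'(-t_0))}{(\gamma+\chi'(t_0))(\gamma+\chi'(-t_0))},
\]
and its denominator exceeds its numerator by $(1+\gamma)V''(t_0)$.
\end{proof}

Until Section~\ref{closing} we write $k$ for this $k_\gamma$, extended from a neighborhood of $[a,b]$ to $\R$ with bounded derivatives. We write $\tau_\sigma U=U(\cdot-\sigma)$.

Fix an even Schwartz function $j>0$ of integral one whose Fourier transform is supported in $[-1,1]$. To obtain one, square a real even Schwartz function with spectrum in $[-\frac12,\frac12]$, convolve with a Gaussian, and normalize.

\begin{lemma}\label{front}
There is a smooth function $p$ with $p'>0$, $p(-\infty)=a$, $p(+\infty)=b$, and
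\begin{equation}\label{fronteq}
p(s)=\int j(s+s')\,k(p(s'))\,ds' .
\end{equation}
\end{lemma}

\begin{proof}
Consider the nondecreasing functions $[-R,R]\to[a,b]$ with Lipschitz constant at most $(b-a)\max j$, extended by $a$ on the left and by $b$ on the right. The right side of \eqref{fronteq}, restricted to $[-R,R]$, maps this compact convex set continuously into itself. Let $p_R$ be a fixed point.

Along a sequence $R\to\infty$, the $p_R$ converge locally uniformly to a nondecreasing solution $p$ of \eqref{fronteq}. Its limits $a'\le b'$ satisfy $k(a')=b'$ and $k(b')=a'$. Suppose that $b'<b$.

Choose $s_R\to\infty$ so slowly that $s_R<R$, $p_R(s_R+\cdot)\to b'$, and $p_R(-s_R+\cdot)\to a'$ locally uniformly. Put
\[
u_1(s)=p_R(\max(s,s_R)),\qquad u_2(s)=p_R(-\max(s,s_R)),\qquad v_i=k(u_i).
\]
Then $u_1=j*v_2+o(1)$ and $u_2=j*v_1+o(1)$, uniformly on $[s_R,R]$. This interval supports the measures $dv_i$. Across the jump at $R$, $u_1$ increases and $v_1$ decreases, while $u_2$ decreases and $v_2$ increases. Consequently
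\[
\int_{b'}^bu\,dk(u)+\int_{a'}^au\,dk(u)\le\int(j*v_2)\,dv_1+\int(j*v_1)\,dv_2+o(1).
\]
The distribution function $\Phi$ of $j$ satisfies $\Phi(s)+\Phi(-s)=1$. Writing $j*v_i=v_i(-\infty)+\Phi*dv_i$, we see that the two integrals on the right add up to $[v_1v_2]_{-\infty}^{\infty}=ab-a'b'+o(1)$. The left side equals $ab-a'b'+\int_{b'}^b(k^{-1}-k)$. This contradicts Lemma~\ref{gamma}.

So $b'=b$ and $a'=a$. Differentiating \eqref{fronteq} gives $p'>0$. It also shows that all derivatives of $p$ are integrable and vanish at infinity.
\end{proof}

Let $S$ exchange the components of a pair, and let $\bp(s)=(p(s),p(-s))$. Then $\bp$ is an equilibrium of
\begin{equation}\label{line}
\dot{\mathbf u}=-\mathbf u+j*Sk(\mathbf u).
\end{equation}
The linearization, on bounded continuous pairs with the sup norm, is $\K-1$, where $\K\bv=j*S(k'(\bp)\bv)$. Let $\varpi>0$ be the multiple of $(k\circ p)'$ with $2\int\varpi p'=1$, and put
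\[
\lambda(\bv)=\int\varpi(s)\bigl(v_2(-s)-v_1(s)\bigr)\,ds .
\]
This is a multiple of $\int(k(\bp))'\cdot\bv$. Differentiating $\bp=j*Sk(\bp)$ and using that $j$ is even, we obtain
\[
\K\bp'=\bp',\qquad\lambda\K=\lambda,\qquad\lambda(-\bp')=1 .
\]
Note also that $\lambda$ vanishes on $\bp$ and on pairs of equal constants.

\begin{lemma}\label{stable}
The norm of $e^{t(\K-1)}$ on $\ker\lambda$ tends to zero as $t\to\infty$.
\end{lemma}

\begin{proof}
The operator $\bv\mapsto\K^2\bv-k'(a)k'(b)\,j*j*\bv$ maps the unit ball to a bounded equicontinuous family that vanishes uniformly at infinity. It is therefore compact, and $\K$ has essential spectral radius less than one. So any spectral value $\zeta$ of $\K|_{\ker\lambda}$ with $|\zeta|\ge1$ is an eigenvalue.

Order pairs by the cone $v_1\le0\le v_2$. It is preserved by $\K$, and $\lambda$ is positive on its nonzero elements. If $\K\bv=\zeta\bv$ and $|\bv|=(-|v_1|,|v_2|)$, then $|\zeta||\bv|\le\K|\bv|$. Applying $\lambda$ gives $|\zeta|\le1$.

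If $\zeta=1$, we may take $\bv$ real, and then $|\bv|=\K|\bv|$. Since $j>0$, neither component of $\bv$ changes sign. The equation $\bv=\K\bv$ now puts $\bv$ or $-\bv$ in the cone, so $\lambda(\bv)\ne0$.

The spectrum on $\ker\lambda$ is thus a compact subset of the closed unit disc that omits $1$. Its real part is bounded away from $1$, which proves the lemma.
\end{proof}

The force exerted on the front by a displaced copy of $\bp$, or of $S\bp$, is measured by
\begin{align*}
Z(\sigma)&=\lambda(\tau_\sigma\bp)=\int\varpi(s)\bigl(p(s+\sigma)-p(s-\sigma)\bigr)ds,\\
Z^*(\sigma)&=\lambda(\tau_\sigma S\bp)=\int\varpi(s)\bigl(p(-s-\sigma)-p(\sigma-s)\bigr)ds.
\end{align*}
We may use only nonnegative weights, but the next lemma shows that this is no restriction.

\begin{lemma}\label{dense}
The convex cone $\mathcal C$ generated by the functions $Z(\cdot+\sigma)+Z^*(\cdot+\sigma')$, for $\sigma,\sigma'\in\R$, is dense in $C^2[-1,1]$.
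\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, it is enough to show that a continuous functional $L$ which is nonnegative on $\mathcal C$ is zero. Put $l(\sigma)=L(Z(\cdot+\sigma))$, and define $l^*$ in the same way. Then $l(\sigma)+l^*(\sigma')\ge0$ for all $\sigma,\sigma'$.

The function $Z+Z^*$ is odd, and it tends to zero at infinity together with its derivative. Hence $\int_{-R}^R(l+l^*)\to0$, which forces $l^*=-l$. The inequality now says that $l$ is constant.

Taking the Fourier transform of $l'=0$ gives $\widehat{Z'}(\omega)L(e^{i\omega\,\cdot})=0$. Since $Z'>0$, we get $L(e^{i\omega\,\cdot})=0$ for small $\omega$. So $L$ annihilates all polynomials, and $L=0$.
\end{proof}

\section{Interacting Fronts}

Let $\X_\ell$ be the finite-dimensional space of real $2\ell$-periodic trigonometric polynomials with frequencies in $[-1,1]$, with the sup norm. Convolution with $j$ maps bounded $2\ell$-periodic functions into $\X_\ell$. Bernstein's inequality gives $\|U'\|\le\|U\|$ on $\X_\ell$.

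From now on the flow $\varphi$ on $\M$ is fixed. Closeness of flows is understood uniformly for $0\le t\le1$, after a constant change of time scale.

\begin{proposition}\label{field}
One can choose $\ell$ and a positive $J\in\X_\ell$ with $\int_0^{2\ell}J=1$ so that the equation
\begin{equation}\label{fieldeq}
\dot U=-U+\int_0^{2\ell}J(\cdot-s)\,k(U(s))\,ds,\qquad U\in\X_\ell,
\end{equation}
has a $2$-attracting manifold $\N\cong\M\times S^1$, on which translations act by rotating $S^1$. The flow on $\N$ can be made arbitrarily $C^2$-close to $\varphi_t\times\mathrm{id}$, with arbitrarily small tangential rate, and with the values of $U$ arbitrarily close to $[a,b]$.
\end{proposition}

We begin with the equations that the displacements of the fronts should obey.

\begin{lemma}\label{pairs}
For any prescribed accuracy there is an odd $N\ge3$ with the following property. For every small $\rho>0$ there are $\Gamma_{im}\in\mathcal C$ such that the system
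\begin{equation}\label{pair}
\dot\phi_i=\sum_{m\ne i}\Gamma_{im}(\phi_m-\phi_i)\quad(2\le i\le N),\qquad\phi_1=0,
\end{equation}
has a $2$-attracting copy of $\M$ in $|\phi|<\rho/2$, whose flow is $C^2$-close to $\varphi$ with that accuracy.
\end{lemma}

\begin{proof}
Embed $\M$ in a Euclidean space with coordinates $\xi$, and extend the vector field as in \eqref{extend}. By (P), we may replace the extension by a polynomial field. Powers of linear forms span the polynomials, so its $i$th component is a finite sum $\sum_l\pi_{il}(a_{il}\cdot\xi)$, where the $\pi_{il}$ are polynomials in one variable. By (F), we may pass to
\[
\dot\xi_i=\sum_l\pi_{il}(\eta_{il}-\xi_i),\qquad\eps\dot\eta_{il}=\xi_i+a_{il}\cdot\xi-\eta_{il}.
\]
The last right side is a linear combination of the differences $\xi_m-\eta_{il}$ and $0-\eta_{il}$. So this system has the form \eqref{pair}. If necessary, add a rapidly decaying variable to make $N$ odd. Scaling all variables by a common factor places the manifold in $|\phi|<\rho/2$ without changing $N$. Finally, apply Lemma~\ref{dense} and (P).
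\end{proof}

Choose $\Theta_i$ near $2i/N$, $1\le i\le N$, so that the differences $\Theta_i-\Theta_m$, $i\ne m$, are nonzero and pairwise distinct modulo $1$. Put $\theta_i=\ell\Theta_i$. Since $N$ is odd, the points $\theta_i$ alternate with the points $\theta_i+\ell$ around $\R/2\ell\mathbb Z$. Divide this circle into cells, according to the nearest of these $2N$ points. For $\phi\in\R^N$ define
\[
W_\phi(s)=\begin{cases}p(s-\theta_i-\phi_i)&\text{in the cell of }\theta_i,\\ p(\theta_i+\ell+\phi_i-s)&\text{in the cell of }\theta_i+\ell,\end{cases}
\qquad U_\phi=\tau_\ell j*k(W_\phi)\in\X_\ell .
\]

Suppose that functions $\Gamma_{im}\in\mathcal C$ are given, and set $\Gamma_{1m}=0$. To each term $e\,(Z(\cdot+\sigma)+Z^*(\cdot+\sigma'))$ of $\Gamma_{im}$, where $e\ge0$, associate the operator
\[
e\,\bigl(\tau_{\theta_i-\theta_m+\sigma}+\tau_{\theta_i-\theta_m+\ell+\sigma'}-2\bigr).
\]
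Let $E$ be the sum of all these operators. We study
\begin{equation}\label{echo}
\dot U=G_0(U)+\delta G_1(U),
\end{equation}
where
\[
G_0(U)=-U+\tau_\ell j*k(U),\qquad G_1(U)=E\,\tau_\ell j*k(U).
\]
For small $\delta>0$, the operator $1+\delta E$ is a convex combination of translations. So \eqref{echo} has the form \eqref{fieldeq}, with $J$ the periodization of $(1+\delta E)\tau_\ell j$. Derivatives of each order of $G_0$, $G_1$, $\phi\mapsto W_\phi$ and $\phi\mapsto U_\phi$ are bounded independently of $\ell$.

Write $\partial_i=\partial/\partial\phi_i$, and put
\[
\lambda_{\phi,i}(v)=\lambda\bigl(v(\theta_i+\phi_i+\cdot),\,v(\theta_i+\phi_i+\ell+\cdot)\bigr),\qquad\Y_\ell=\X_\ell\cap\bigcap_i\ker\lambda_{0,i}.
\]

\begin{lemma}\label{local}
As $\ell\to\infty$, the following hold uniformly for bounded $\phi$.
\begin{enumerate}
\item[(i)] The functions $U_\phi-W_\phi$, $G_0(U_\phi)$ and $U_\phi'+\sum_i\partial_iU_\phi$ tend to zero in sup norm, with all their $\phi$-derivatives.
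\item[(ii)] The matrix $(\lambda_{\phi,i}(\partial_mU_\phi))$ tends to the identity, and $\|\lambda_{\phi,i}\circ DG_0(U_\phi)\|\to0$.
\item[(iii)] $\lambda_{\phi,i}(G_1(U_\phi))\to\sum_{m\ne i}\Gamma_{im}(\phi_m-\phi_i)$.
\item[(iv)] For some fixed $T_0$ and all large $\ell$, we have $\|e^{T_0DG_0(U_0)}v\|\le\frac14\|v\|$ for $v\in\Y_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\dot U=G_0(U)$, then the pair $(U,U(\cdot+\ell))$ solves \eqref{line}. Within any fixed distance of the cell of $\theta_i$, the pair formed from $W_\phi$ differs uniformly by $o(1)$ from $\tau_{\theta_i+\phi_i}\bp$. This is because neighboring fronts have opposite directions and move apart. The functions $j$ and $\varpi$ are integrable. So an expression involving a fixed number of integrations against them may be computed in that cell, up to $o(1)$, from the single front.

This shows that $U_\phi-W_\phi$, $G_0(U_\phi)$ and $\tau_\sigma U_\phi-U_{\phi+(\sigma,\dots,\sigma)}$ tend to zero, uniformly for bounded $\phi$ and $\sigma$. Their derivatives in $\phi$ and $\sigma$ tend to zero by interpolation with the uniform bounds. This proves (i). Statement (ii) follows in the same way from $\lambda(-\bp')=1$ and $\lambda\K=\lambda$.

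For (iii), we have $G_1(U_\phi)=EW_\phi+o(1)$. Consider a term of $E$ belonging to $(i,m)$. Its two translations carry the $m$th pair of fronts to $\theta_i$. Applying $\lambda_{\phi,i}$ gives, in the limit,
\[
e\,\bigl(Z(\phi_m-\phi_i+\sigma)+Z^*(\phi_m-\phi_i+\sigma')\bigr).
\]
Near $\theta_{i'}$, $i'\ne i$, the choice of the $\Theta$'s ensures that the two translations bring in only plateaus, one at level $a$ and the other at level $b$. Their sum tends to $a+b$ in both components, and $\lambda$ annihilates it. The term $-2$ contributes nothing, since $\lambda(\bp)=0$.

For (iv), choose $T_0$ so that the norm in Lemma~\ref{stable} is at most $1/8$. The pair formed from $v\in\Y_\ell$ and centered at any $\theta_i$ lies in $\ker\lambda$. Compare the exponential series of $DG_0(U_0)$ and of $\K-1$, term by term, in that cell. The tails of the series are uniformly small, so the results differ by $o(1)\|v\|$.
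\end{proof}

\begin{proof}[Proof of Proposition~\ref{field}]
The choices are made in the order $N$, $\rho$, $E$, $\delta$, $\ell$. Take $N$ from Lemma~\ref{pairs}. Constants below do not depend on $\ell$.

\emph{Coordinates.} Write $U=\tau_\theta(U_\phi+v)$, where $\theta\in\R/2\ell\mathbb Z$, $\phi_1=0$, $v\in\Y_\ell$, and $|\phi|,\|v\|\le\rho$. By (i), (ii) and Bernstein's inequality, the inverse function theorem applies to this map on a ball of fixed size.

For small $\rho$ and large $\ell$ the map is also injective globally. Indeed, suppose that two triples have the same image and that their angles differ by $\sigma$. Then $\|\tau_\sigma W_0-W_0\|\le C\rho+o(1)$, so each $\theta_i+\sigma$ is close to some $\theta_m$. Since the differences of the $\Theta$'s are distinct, $m=i$. Thus $\sigma$ is small, and local injectivity applies.

In these coordinates \eqref{echo} becomes
\begin{equation}\label{coord}
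-\dot\theta\,(U_\phi+v)'+\sum_{i\ge2}\dot\phi_i\,\partial_iU_\phi+\dot v=(G_0+\delta G_1)(U_\phi+v).
\end{equation}
Applying the $\lambda_{0,i}$ eliminates $\dot v$. It leaves a linear system whose matrix is close to that of the invertible map $(\dot\theta,\dot\phi)\mapsto(\dot\theta+\dot\phi_i)_{i=1}^N$. We obtain differential equations for $\theta,\phi,v$ whose right sides do not involve $\theta$ and have uniformly bounded derivatives. At $\delta=0$, $v=0$, the right sides tend to zero with their $\phi$-derivatives, by (i).

Let $A(\phi)$ be the derivative of $\dot v$ with respect to $v$ at $\delta=0$, $v=0$. By (i) and (ii), $A(0)v=DG_0(U_0)v+o(1)\|v\|$. Hence $\|e^{T_0A(0)}\|\le1/2$ by (iv), and $\|e^{tA(0)}\|\le Ce^{-2\beta t}$ for a fixed $\beta>0$. Use the equivalent norm $\sup_{t\ge0}e^{2\beta t}\|e^{tA(0)}v\|$. For small $\rho$, solutions of $\dot v=A(\phi(t))v$ then contract at rate $\beta$ along every path in $|\phi|\le\rho$.

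This choice of $\rho$ does not depend on $E$. Now take the $\Gamma_{im}$, and hence $E$, from Lemma~\ref{pairs}.

\emph{An invariant graph.} Given $\delta$, take $\ell$ so large that the errors in (i)--(iii) are at most $\delta^2$, including four derivatives in (i). With $v=\delta\hat v$, Taylor's formula gives
\[
(\dot\theta,\dot\phi)=\delta F_1(\phi,\hat v),\qquad\dot{\hat v}=A(\phi)\hat v+F_2(\phi)+\delta F_3(\phi,\hat v).
\]
Here $A$ and $F_2$ are bounded in $C^4$, and so are $F_1$ and $F_3$ on each ball $\|\hat v\|\le R$, uniformly in small $\delta$.

We need (F) with bounds that do not depend on the dimension, so we recall the argument. Multiply $F_1$ by a cutoff that equals one on $|\phi|\le\rho/2$ and vanishes near $|\phi|=\rho$. Given a function $\zeta(\phi)\in\Y_\ell$ with $\|\zeta\|_{C^4}\le R$, solve the $\phi$-equation with $\hat v=\zeta(\phi)$ and $\phi(0)=\phi^0$. Set
\[
\mathcal T\zeta(\phi^0)=\int_{-\infty}^0\mathcal U(0,t)\bigl[F_2(\phi(t))+\delta F_3(\phi(t),\zeta(\phi(t)))\bigr]dt,
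\]
where $\mathcal U$ is the evolution operator of $A(\phi(t))$. Thus $\|\mathcal U(0,t)\|\le e^{-\beta|t|}$.

For $\delta\le\delta(R)$, the first four derivatives of $\phi(t)$ with respect to $\phi^0$ are bounded by $Ce^{\beta|t|/10}$, with $C$ independent of $R$. Also, $\delta F_3(\cdot,\zeta)$ has $C^4$ norm at most one. So $\|\mathcal T\zeta\|_{C^4}$ has a bound independent of $R$, and we take $R$ equal to that bound. By Gronwall's inequality, $\mathcal T$ has Lipschitz constant $O(\delta)$ in the sup norm. Its fixed point $\zeta$, in the uniform closure of this $C^4$ ball, is bounded in $C^3$. The graph $v=\delta\zeta(\phi)$ is locally invariant over $|\phi|<\rho/2$, and deviations from it decay at rate $\beta-O(\delta)$.

\emph{The flow on the graph.} On the graph, $v$, $\dot\theta$ and $\dot\phi$ are $O(\delta)$, while $\dot v=O(\delta^2)$. Apply $\lambda_{\phi,i}$ to \eqref{coord} and use (i)--(iii). This gives
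\[
\dot\theta+\dot\phi_i=\delta\sum_{m\ne i}\Gamma_{im}(\phi_m-\phi_i)+O(\delta^2).
\]
The case $i=1$ shows that $\dot\theta=O(\delta^2)$. So, in the time $\delta t$, the equations converge uniformly to \eqref{pair} together with $\dot\theta=0$. They are bounded in $C^3$, so they converge in $C^2$.

By (P), the copy of $\M$ from Lemma~\ref{pairs} persists in the graph. It is $2$-attracting in the $(\phi,v)$ space, with tangential rate $O(\delta)$. Let $\N$ be the union of its translates. The variable $\theta$ is obtained by a quadrature, which changes the rates by an arbitrarily small amount. Finally, $U_\phi$ takes values in $[a,b]$ and $v=O(\delta)$.
\end{proof}

\section{Closing the Loop}\label{closing}

It remains to turn \eqref{fieldeq} into a scalar loop. We again distinguish $k_\gamma$, which appears in \eqref{fieldeq}, from $k$.

\begin{proof}[Proof of Theorem~\ref{t2}]
There are four steps, and each adds an error that can be made arbitrarily small.

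\emph{A scalar filter.} On $\X_\ell$ consider the linear system
\[
\dot U=\Omega U'-U+2\ell J\,y,\qquad w=\nu_\Omega U(0).
\]
Its impulse response $2\ell\nu_\Omega e^{-t}J(\Omega t)$ is positive. Choose $\nu_\Omega$ so that the integral of this response is one. Then $\nu_\Omega\to1$ as $\Omega\to\infty$.

Close the loop by $y=k_\gamma(w)$, and call the resulting flow $\Phi^\Omega$. The function $V=\tau_{\Omega t}U$ satisfies
\[
\dot V=-V+2\ell J(\cdot-\Omega t)\,k_\gamma\bigl(\nu_\Omega V(\Omega t)\bigr).
\]
With $\nu_\Omega$ replaced by $1$, the average of this equation over the phase $\Omega t$ is \eqref{fieldeq}. Apply the classical averaging theorem to the equation together with its first two variational equations. It shows that $\tau_{\Omega t}\Phi_t^\Omega$ converges in $C^2$ near $\N$ to the flow of \eqref{fieldeq}, uniformly for bounded $t$.

Take $\Omega\in2\ell\mathbb Z$. The time-one maps then converge, so (P) gives a $2$-attracting manifold $\N^\Omega$ for $\Phi_1^\Omega$. For $0\le t\le1$, the set $\Phi_t^\Omega\N^\Omega$ is also invariant under $\Phi_1^\Omega$. It lies near $\N$, because $\N$ is translation invariant. By maximality, $\N^\Omega$ is invariant under the flow. The flow on it is close to the product of $\varphi$ with a rotation, which is as fast as we wish.

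\emph{Returning to $k$.} Add a fast scalar variable, and close the loop by
\[
\eps\dot v=y-v,\qquad u=\frac{w+\gamma v}{1+\gamma},\qquad y=k(u).
\]
By \eqref{shear}, the fast equilibrium is $v=k_\gamma(w)$. It is exponentially stable since $k'<0$, so (F) applies. With $Q=(U,v)$, we now have a system
\begin{equation}\label{lure}
\dot Q=\A Q+\bb\,k(\bc Q)
\end{equation}
with the required $2$-attracting manifold, and with tangential rate below $1/4$. Here $\|e^{t\A}\|\le e^{-t}$, and $\bc e^{t\A}\bb$ is a positive probability density.

\emph{A chain.} For $\mu\ge1$, put
\[
\mathcal E=e^{\A/\mu},\qquad\A_\mu=\mu(\mathcal E-1),\qquad\Lambda_nz=\mu^{-1}\sum_{m=1}^n\mathcal E^{m-1}\bb\,z_m .
\]
Along the chain \eqref{chain},
\begin{equation}\label{lambda}
\frac d{dt}\Lambda_nz=\A_\mu\Lambda_nz+\bb y-\mathcal E^n\bb\,z_n .
\end{equation}
Define the positive weights $c_m=\nu_{\mu,n}\,\mu^{-1}\bc\,\mathcal E^{m-1}\bb$, where $\nu_{\mu,n}$ makes their sum one. As $n\to\infty$, $\nu_{\mu,n}$ has a limit $\nu_\mu$. As $\mu\to\infty$, we have $\A_\mu\to\A$, and $\nu_\mu\to1$ by convergence of Riemann sums. Fix $\mu$ so large that $\A_\mu$ is Hurwitz and the manifold persists when $\A,\bc$ in \eqref{lure} are replaced by $\A_\mu,\nu_\mu\bc$. Call it $\N'$.

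Let the chain continue indefinitely, in the Banach space with norm $\sup_mq^m|z_m|$, where $q=e^{-1/(2\mu)}$. The shift has norm $q$. So the chain has a bounded generator, and with zero input it contracts at rate $\mu(1-q)>1/3$. Drive it by $y=k(\nu_{\mu,n}\bc Q)$, where
\[
\dot Q=\A_\mu Q+\bb y-\mathcal E^n\bb\,z_n .
\]
The last term is bounded by $Cq^n\|z\|$. In the variables $(Q,q^{n/2}z)$, both couplings between $Q$ and the chain are therefore $O(q^{n/2})$. For the uncoupled limit, $\N'\times\{0\}$ is a $1$-attracting $C^2$ manifold. By the Banach space form of (P), it persists for large $n$ as a manifold $\N''$, with tangential rate below $1/3$.

By \eqref{lambda}, the difference $e=Q-\Lambda_nz$ solves $\dot e=\A_\mu e$. It vanishes on $\N''$, where solutions are bounded in backward time. On the invariant subspace $e=0$, the coordinates $z_1,\dots,z_n$ solve the finite chain closed by $y=k(c\cdot z)$.

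Projection onto these coordinates embeds $\N''$. Indeed, two distinct orbits with the same projection would differ by a nonzero solution of the chain with zero input. Such a solution grows at rate at least $1/3$ in backward time, which contradicts compactness. A nonzero tangent vector with zero projection would grow in the same way, which contradicts the tangential rate. The normal bundle of the image is a quotient of the normal bundle of $\N''$ in the subspace $e=0$. So the image is $1$-attracting for the finite chain, and it carries the same flow.

\emph{The given system.} Replace $\mu$ by $\eps\mu$ with a new small $\eps$, keeping $n$ and $c$. Replace the relation $y=k(u)$ by the system \eqref{plant}. In slow time, $x$ is a fast variable with stable equilibrium $X(c\cdot z)$. A last application of (F) gives \eqref{approx}.
\end{proof}

We can now return to the circadian model.

\begin{proof}[Proof of Proposition~\ref{gold}]
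At a steady state,
\[
M=\frac{v_sk_m}{v_m(1+u^4)-v_s},\qquad k_sM=\frac{v_dP_2}{k_d+P_2},\qquad k_2P_N=k_1P_2 .
\]
Eliminating $M$ and $P_2$ gives
\[
k(u)=\frac A{B+u^4},\qquad A=\frac{76}{845}\,v_s,\qquad B=1-\frac{24}{13}\,v_s .
\]
On $I=\{u>0:B+u^4>0\}$ we have $0<k_sM<v_d$, so the protein equations have a unique equilibrium by \cite[Theorem 1]{AS04}. The Jacobian is block triangular. Its $M$ entry is negative. Its protein block is irreducible, with nonnegative off-diagonal entries and nonpositive column sums, one of them negative. The Jacobian is thus Hurwitz. Since $k$ has a fixed point in $I$, (H) holds.

The gain is $|k'(\bar u)|=4\bar u^4/(B+\bar u^4)$, where $\bar u(B+\bar u^4)=A$. It exceeds one if $B\le0$. For $B>0$, it exceeds one exactly when $A>4(B/3)^{5/4}$. Together these conditions say that $v_s>v^*$. The Schwarzian derivative of $k$ is $-15/(2u^2)<0$. So for $v_s>v^*$ condition (A) holds, and $k(k(b))>b$ for $b$ just above $\bar u$. Theorems~\ref{t1}(b) and~\ref{t2} apply.

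Now let $v_s\le v^*$. Then $k$ is a bounded Hill function with $|k'(\bar u)|\le1$, so its iteration converges globally~\cite[Corollary 1]{E}. In particular, $k(k(u))\le u$ for $u\ge\bar u$. As shown in~\cite{AS04}, the circadian system is monotone and has a characteristic, and $k_sM$ is eventually below a constant smaller than $v_d$. By comparison, the protein concentrations are bounded, and then so are the states of the link. Theorem~\ref{t1}(a) applies.
\end{proof}

\end{document}
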